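# A Log-Rank Bound for Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering partitions a dataset so as to violate as little weight as possible among pairwise judgments of similarity and dissimilarity. For general weights on $n$ objects, the best known polynomial-time approximation ratio is $O(\log n)$. Positive semidefinite instances of rank $d$ can be solved exactly in time $n^{O(d^2)}$. We ask what low rank is worth when $d$ is too large to put in the exponent of $n$, and we find that the rank can take the place of the number of objects. If the weights come from a matrix of rank $d$, the standard linear program has integrality gap at most $2\ln d+37$, and a greedy polynomial-time rounding achieves this ratio. The bound is tight up to a constant factor, needs no assumption on the eigenvalues, and holds however the pairs are labeled. For positive semidefinite instances we also give a $(1+\varepsilon)$-approximation in time $(d/\varepsilon)^{O(d/\varepsilon)}n+\mathrm{poly}(n)$, which extends to many correlation matrices of full rank.

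## 1 Introduction

In correlation clustering, each pair of objects carries a label, similar or dissimilar, and a weight that measures confidence in the label. A clustering disagrees with a pair if it separates similar objects or joins dissimilar ones. The goal is to minimize the total weight of disagreements.

How well this can be done depends on the weights. With unit weights on all pairs, the standard linear program (LP) gives a constant-factor approximation [4, 7]. With arbitrary weights the problem is equivalent to Multicut, and the integrality gap is $\Theta(\log n)$ [7, 11].

Veldt, Wirth, and Gleich [23] proposed the rank of the signed weight matrix as a measure of structure. They solve positive semidefinite instances of rank $d$ in time $O(n^{d^2})$, and they show that a single negative eigenvalue makes the problem NP-hard. Their guarantee is polynomial only for constant $d$. It does not help with a hundred-dimensional embedding, or once a threshold has been subtracted from the similarities. We therefore ask whether low rank helps an algorithm whose running time is a fixed polynomial. In particular, does the standard LP notice the rank?

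**Our Contributions**: We prove that it does. For weights of rank $d$, the LP can be rounded deterministically with a loss of $2\ln d+37$ (Theorem 4), and a loss of order $\log d$ is unavoidable (Theorem 3). This beats $O(\log n)$ whenever $d=n^{o(1)}$, and it gives $O(\log\log n)$ for polylogarithmic rank. Only the absolute values of the weights matter, so the labels may be adversarial. The rank may also be replaced by the number of positive eigenvalues when the diagonal is nonnegative. The constant gap for unit weights and the logarithmic gap for general weights are the cases $d=1$ and $d=n$ of one theorem.

For positive semidefinite matrices we go further and give an approximation scheme in which neither $d$ nor $\varepsilon$ affects the exponent of $n$ (Theorem 5). Its running time depends on a quantity $\kappa\le 2d$ that can be constant even at full rank.

## 2 Problem Statement

An instance consists of nodes $1,\dots,n$ and symmetric weights $w^+_{ij},w^-_{ij}\ge0$ for $i\ne j$. We set $w^\pm_{ii}=0$ and assume that some $w^+_{ij}$ is positive, since otherwise singletons cost nothing. The cost of a clustering is the sum of $w^+_{ij}$ over separated pairs and of $w^-_{ij}$ over joined pairs. Its minimum is $\mathrm{OPT}$. The standard relaxation is

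$$
\begin{aligned}
\text{minimize}\quad&\mathrm{LP}(x)=\sum_{i<j}c_{ij},\qquad c_{ij}=w^+_{ij}x_{ij}+w^-_{ij}(1-x_{ij}),\\
\text{subject to}\quad&x_{ij}=x_{ji}\in[0,1],\quad x_{ii}=0,\quad x_{ik}\le x_{ij}+x_{jk}.
\end{aligned}\tag{1}
$$

A symmetric matrix $A$ defines the instance $w^\pm_{ij}=\max(\pm A_{ij},0)$ for $i\neq j$.

A **template** is a symmetric matrix $T$ with zero diagonal such that

$$w^+_{ij}\le T_{ij}\le w^+_{ij}+w^-_{ij}.$$

A symmetric matrix $K$ **represents** $T$ if $|K_{ij}|=T_{ij}$ for all $i\ne j$. The **weight rank** of an instance is the least rank of a matrix that represents a template. For the instance defined by $A$, it is at most the rank of $A$, of the matrix of absolute values, and of the matrix of positive parts, each with any diagonal. The first two bounds survive any change of labels.

In the positive semidefinite case (PSD-CC) we have $A=VV^T$, where $V$ has rows $v_1,\dots,v_n\in\mathbb R^d$. We may assume that the rows are nonzero and that $d\le n$. Put $A^+_{ij}=\max(A_{ij},0)$, diagonal included, and

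$$D_i=\sum_{j=1}^nA^+_{ij},\qquad D=\mathrm{diag}(D_1,\dots,D_n),\qquad \kappa=\sum_{i=1}^n\frac{A_{ii}}{D_i}.$$

Following [23], the **sum point** of a cluster $C_a$ is $S_a=\sum_{i\in C_a}v_i$. Expanding the squared norms gives, for every clustering $\mathcal C$,

$$2\,\mathrm{cost}(\mathcal C)=\sum_iD_i-\sum_a\|S_a\|^2.\tag{2}$$

The two terms can nearly cancel, so approximating $\sum_a\|S_a\|^2$ within a factor close to one does not approximate the cost.

## 3 Theoretical Results

We first show that low-rank weights always leave a cluster that the LP can pay for. We then show that in PSD-CC a few nodes determine the sum points of a good clustering to high accuracy. We close with lower bounds.

### 3.1 Weights of Low Rank

The rank enters through one quantity. For a template $T$ and a node set $W$, let $t^W_i=\sum_{j\in W}T_{ij}$ and

$$\phi_W(T)=\sum_{i,j\in W}\frac{T_{ij}^2}{t^W_i\,t^W_j},\qquad \phi(T)=\max_W\phi_W(T).$$

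The sum is over ordered pairs, and terms with $T_{ij}=0$ are omitted. Node $i$ contributes the probability that the random walk on $W$ with weights $T$ returns to $i$ in two steps. Hence $\phi(T)\le n$. Taking $W$ to be a pair of positive weight shows that $\phi(T)\ge2$.

**Lemma 1.** *Let $K$ represent $T$.*

*(a) If $K$ has rank $d$, then $\phi(T)\le4d$.*

*(b) If $K$ has nonnegative diagonal and $p$ positive eigenvalues, then $\phi(T)\le2p$.*

*Proof.* Fix $W$, write $t_i=t_i^W$, and discard the nodes with $t_i=0$. Define $M_{ij}=K_{ij}/\sqrt{t_it_j}$ for distinct $i,j\in W$, and $M_{ii}=0$. Then $\phi_W(T)=\|M\|_F^2$. For unit vectors $y,z$,

$$|y^TMz|\le\sum_{i,j\in W}T_{ij}\cdot\frac12\Big(\frac{y_i^2}{t_i}+\frac{z_j^2}{t_j}\Big)=1,$$

so $M$ has spectral norm at most one.

(a) Split $W$ uniformly at random into $W_1$ and $W_2$. The submatrix of $M$ with rows $W_1$ and columns $W_2$ avoids the diagonal, so it has rank at most $d$. Its singular values are at most one, so its squared Frobenius norm is at most $d$. The expectation of that squared norm is $\|M\|_F^2/4$.

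(b) The matrix $M$ is congruent to a principal submatrix of $K-\mathrm{diag}(K)\preceq K$, so it has at most $p$ positive eigenvalues. Its eigenvalues $\theta_l$ lie in $[-1,1]$ and sum to zero. Therefore $\sum_l\theta_l^2\le\sum_l|\theta_l|\le2p$. $\square$

Now fix a feasible $x$ and a nonempty set $U$ of nodes that remain to be clustered. A **ball** is a set $B(u,r)=\{j\in U:x_{uj}\le r\}$ with $u\in U$ and $r\ge0$. For $C\subseteq U$, let

$$\mathrm{cost}_U(C)=\sum_{i\in C,\ j\in U\setminus C}w^+_{ij}+\sum_{\{i,j\}\subseteq C}w^-_{ij},\qquad \mathrm{lp}_U(C)=\sum_{\substack{\{i,j\}\subseteq U\\ \{i,j\}\cap C\ne\emptyset}}c_{ij}.$$

These are the cost incurred and the LP value used up when $C$ is removed as a cluster.

**Theorem 1.** *Let $T$ be any template, and let $\alpha=2\ln\phi(T)+34$. Some singleton or ball $C\subseteq U$ satisfies $\mathrm{cost}_U(C)\le\alpha\,\mathrm{lp}_U(C)$.*

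*Proof.* Write $\phi=\phi(T)$, and suppose that

$$\mathrm{cost}_U(C)>\alpha\,\mathrm{lp}_U(C)\quad\text{for every singleton and every ball }C.\tag{3}$$

Give node $i\in U$ the mass $\mu_i=\sum_{j\in U}c_{ij}$, and let $\mu(C)=\sum_{i\in C}\mu_i$. Then $\mathrm{lp}_U(C)\le\mu(C)\le2\,\mathrm{lp}_U(C)$. Set

$$\delta=\frac2\alpha,\qquad R=\frac12-\frac3\alpha,\qquad\lambda=\max_{i\in U}\mu\big(B(i,5\delta)\big),$$

and let $u$ attain this maximum. If $\lambda=0$, then $c_{ij}=0$ throughout $U$. In that case $B(u,0)$ has cost zero, contrary to (3). So $\lambda>0$.

Steps 1 to 3 use (3) for singletons to show that $B(u,R)$ has mass at most $8\phi\lambda$. Step 4 uses (3) for balls to show that its mass is larger.

**Step 1: Most weight lies on short pairs.** Let $W=B(u,R+\delta)$ and $t_i=t_i^W$. Call a pair *long* if $x_{ij}>\delta$, and *short* otherwise. Distances within $W$ are at most $2(R+\delta)=1-\delta$. A long pair in $W$ therefore has $c_{ij}\ge\delta(w^+_{ij}+w^-_{ij})\ge\delta T_{ij}$, and so

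$$\sum_{j\in W:\ x_{ij}>\delta}T_{ij}\le\frac{\mu_i}\delta\qquad\text{for } i\in W.\tag{4}$$

Let $i\in B(u,R)$, so that $B(i,\delta)\subseteq W$, and put $s_i=\sum_{j\in B(i,\delta)}T_{ij}$. Applying (3) to $\{i\}$ gives $\sum_{j\in U}w^+_{ij}>2\mu_i/\delta$. Long pairs contribute at most $\mu_i/\delta$ to this sum. Since $T_{ij}\ge w^+_{ij}$, this and (4) yield

$$s_i>\frac{\mu_i}{\delta}\quad\text{and}\quad t_i\le2s_i\qquad\text{for }i\in B(u,R).\tag{5}$$

For $i\in B(u,R)$, let $N_i=W\cap B(i,2\delta)$ and $\tau_i=\sum_{j,l\in N_i}T_{jl}$, summing over ordered pairs. Call $i$ *heavy* if $\tau_i>\lambda/\delta$, and *light* otherwise.

**Step 2: The heavy nodes have mass at most $4\phi\lambda$.** Let $H$ be a maximal set of heavy nodes at pairwise distances greater than $5\delta$. The sets $N_h$ with $h\in H$ are disjoint, and every pair that joins two of them is long. Let $W'$ be their union and $t'_j=t_j^{W'}$. By (4),

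$$\sum_{j\in N_h}t'_j\le\tau_h+\frac{\mu(N_h)}\delta\le\tau_h+\frac\lambda\delta\le2\tau_h.$$

The Cauchy–Schwarz inequality now gives

$$\sum_{j,l\in N_h}\frac{T_{jl}^2}{t'_jt'_l}\ge\frac{\tau_h^2}{\big(\sum_{j\in N_h}t'_j\big)^2}\ge\frac14.$$

Summing over $h$ shows that $|H|\le4\phi_{W'}(T)\le4\phi$. By maximality, the balls $B(h,5\delta)$ cover the heavy nodes, and each has mass at most $\lambda$.

**Step 3: The light nodes have mass at most $4\phi\lambda$.** Let $i$ be light. A short pair in $W$ with an endpoint in $B(i,\delta)$ lies inside $N_i$. Bounding the long pairs by (4), we get

$$\sum_{j\in B(i,\delta)}t_j\le\tau_i+\frac{\mu(B(i,\delta))}\delta\le\frac{2\lambda}\delta.$$

By Cauchy–Schwarz and (5),

$$\sum_{j\in W}\frac{T_{ij}^2}{t_it_j}\ge\frac{s_i^2}{t_i\sum_{j\in B(i,\delta)}t_j}\ge\frac{s_i\delta}{4\lambda}\ge\frac{\mu_i}{4\lambda}.$$

Summed over the light nodes, the left side is at most $\phi_W(T)\le\phi$. Together with Step 2, this proves

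$$\mu\big(B(u,R)\big)\le8\phi\lambda.\tag{6}$$

**Step 4: Growing a ball.** Write $B_r=B(u,r)$. Split $\mathrm{lp}_U=\mathrm{lp}^++\mathrm{lp}^-$ according to the two terms of $c_{ij}$. Let

$$g(r)=\sum_{i\in B_r,\ j\in U\setminus B_r}w^+_{ij},\qquad G(r)=\int_0^rg(r')\,dr'.$$

A pair $\{i,j\}$ crosses the boundary of $B_{r'}$ for an interval of radii of length at most $x_{ij}$. If it does so for some $r'\le r$, then it meets $B_r$. Hence $G(r)\le\mathrm{lp}^+(B_r)\le\mu(B_r)$.

For $r\le R$, every pair inside $B_r$ has $1-x_{ij}\ge6/\alpha$. The negative weight inside $B_r$ is therefore at most $\frac\alpha6\mathrm{lp}^-(B_r)$, and (3) gives

$$g(r)>\alpha\,\mathrm{lp}^+(B_r)+\tfrac56\alpha\,\mathrm{lp}^-(B_r)\ge\max\Big\{\alpha G(r),\ \tfrac5{12}\alpha\,\mu(B_r)\Big\}.$$

We have $\mu(B_r)\ge\lambda$ for $r\ge10/\alpha$, and $11/\alpha\le R$ because $\alpha\ge28$. Integrating the second bound over $[10/\alpha,11/\alpha]$ gives $G(11/\alpha)\ge\frac5{12}\lambda$. By the first bound, $e^{-\alpha r}G(r)$ is nondecreasing on $[0,R]$. Since $\alpha R-11=\ln\phi+3$,

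$$\mu(B_R)\ge G(R)\ge\tfrac5{12}e^3\phi\lambda>8\phi\lambda.$$

This contradicts (6). $\square$

### 3.2 Positive Semidefinite CC

For a clustering $\mathcal C=\{C_1,\dots,C_k\}$, let $Y\in\{0,1\}^{n\times k}$ be its indicator matrix. The columns of $V^TY$ are the sum points. We begin by showing that the scaled indicators of all good clusterings lie near one small subspace.

**Lemma 2.** *We have $1\le\kappa\le2d$. Let $\mathcal L$ be spanned by the eigenvectors of $M^+=D^{-1/2}A^+D^{-1/2}$ with eigenvalue at least $1/2$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Then $\dim\mathcal L\le8\kappa$, and every clustering satisfies*

$$\|(I-\Pi)D^{1/2}Y\|_F^2\le4\,\mathrm{cost}(\mathcal C).$$

*Proof.* The bound $D_i\le\|v_i\|\sum_j\|v_j\|$ gives $\kappa\ge1$.

The matrix $D-A^+$ is a graph Laplacian, so every nonnegative vector $z$ satisfies $z^TAz\le z^TA^+z\le z^TDz$. Split an arbitrary $y$ into its positive and negative parts, $y=y^+-y^-$. Then

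$$y^TAy=\|V^Ty^+-V^Ty^-\|^2\le2\|V^Ty^+\|^2+2\|V^Ty^-\|^2\le2\,y^TDy.$$

Thus $M=D^{-1/2}AD^{-1/2}$ has its eigenvalues in $[0,2]$. It has rank at most $d$ and trace $\kappa$, so $\kappa\le2d$. Moreover,

$$\tfrac14\dim\mathcal L\le\|M^+\|_F^2\le\|M\|_F^2\le2\kappa.$$

Finally, $I-M^+\succeq0$ and the choice of $\mathcal L$ give $I-\Pi\preceq2(I-M^+)$. Hence

$$\|(I-\Pi)D^{1/2}Y\|_F^2\le2\,\mathrm{tr}\,Y^T(D-A^+)Y.$$

The trace equals twice the positive weight of the separated pairs. $\square$

Approximate sum points suffice to recover a clustering of nearly the same cost.

**Lemma 3.** *Let $\mathcal C$ have sum points $S_1,\dots,S_k$, with empty clusters allowed, and let $z_1,\dots,z_k\in\mathbb R^d$. Form $\mathcal C'$ by assigning each node $i$ to any index $a$ that maximizes $v_i^Tz_a$. Then*

$$\mathrm{cost}(\mathcal C')\le\mathrm{cost}(\mathcal C)+\tfrac12\sum_a\|S_a-z_a\|^2.$$

*Proof.* Let $S'_a$ be the new sum points. The assignment rule gives $\sum_az_a^TS'_a\ge\sum_az_a^TS_a$. Therefore

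$$\sum_a\|S'_a\|^2\ge\sum_a\big(2z_a^TS'_a-\|z_a\|^2\big)\ge\sum_a\big(2z_a^TS_a-\|z_a\|^2\big)=\sum_a\big(\|S_a\|^2-\|S_a-z_a\|^2\big).$$

Now apply (2). $\square$

We use the following result of Chen and Price [9, Theorem 1.1], with their accuracy parameter set to $1/2$. Given a subspace $\mathcal L\subseteq\mathbb R^n$ with projection $\Pi$, an efficient randomized algorithm chooses a weighted set $Q_0$ of $O(\dim\mathcal L)$ coordinates, looking only at $\mathcal L$. For every $y\in\mathbb R^n$, the weighted least-squares fit $Fy\in\mathcal L$ to $y$ on $Q_0$ satisfies $\mathbb E\|Fy-\Pi y\|^2\le\frac12\|y-\Pi y\|^2$.

The map $F$ is linear, and its columns outside $Q_0$ vanish. By Pythagoras,

$$\mathbb E\|(I-F)y\|^2\le2\|(I-\Pi)y\|^2.\tag{7}$$

**Theorem 2.** *For $0<\varepsilon\le1$, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ computes a set $Q$ of $O(\kappa/\varepsilon)$ nodes and vectors $\tilde v_j\in\mathbb R^d$, $j\in Q$, such that every fixed clustering $\mathcal C$ satisfies*

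$$\mathbb E\sum_a\Big\|S_a-\sum_{j\in Q\cap C_a}\tilde v_j\Big\|^2\le\varepsilon\,\mathrm{cost}(\mathcal C).$$

*Proof.* We fit the cluster indicators inside $\mathcal L$ and then correct the fit by sampling.

**Step 1: The construction.** Take $Q_0$ and $F$ for the subspace of Lemma 2. Let $P=D^{-1/2}V$. Its rows $p_i$ satisfy $\sum_i\|p_i\|^2=\kappa$. Independently of $F$, draw $m=\lceil8\kappa/\varepsilon\rceil$ independent nodes $i_1,\dots,i_m$ with probabilities $\pi_i=\|p_i\|^2/\kappa$. Define

$$\Omega=\frac1m\sum_{l=1}^m\frac{e_{i_l}e_{i_l}^T}{\pi_{i_l}},\qquad\tilde V^T=P^T\big(F+\Omega(I-F)\big)D^{1/2}.$$

The columns $\tilde v_j$ of $\tilde V^T$ vanish outside $Q=Q_0\cup\{i_1,\dots,i_m\}$, and $|Q|=O(\kappa/\varepsilon)$.

**Step 2: The error.** We must bound $\mathbb E\|\tilde V^TY-V^TY\|_F^2$. Let $\Delta=(I-F)D^{1/2}Y$, with rows $\Delta_i$. Since $V^T=P^TD^{1/2}$,

$$\tilde V^TY-V^TY=P^T\Omega\Delta-P^T\Delta.$$

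Given $F$, the matrix $P^T\Omega\Delta$ is an average of $m$ independent unbiased estimates $p_i\Delta_i^T/\pi_i$ of $P^T\Delta$. Its mean squared error is therefore at most

$$\frac1m\sum_i\frac{\|p_i\|^2\|\Delta_i\|^2}{\pi_i}=\frac\kappa m\|\Delta\|_F^2.$$

Applying (7) to each column and then using Lemma 2 gives $\mathbb E\|\Delta\|_F^2\le8\,\mathrm{cost}(\mathcal C)$. The choice of $m$ completes the proof. $\square$

### 3.3 Lower Bounds

The following statements are short consequences of known results. They show that neither the logarithm in the LP bound nor the $\varepsilon$ in the approximation scheme can be removed.

**Theorem 3.** *(a) The integrality gap of (1) on PSD-CC of rank $d$ is $\Omega(\log d)$. A polynomial-time $o(\log d)$-approximation for these instances would give an $o(\log n)$-approximation for the instances defined by arbitrary symmetric matrices.*

*(b) Solving PSD-CC exactly is W[1]-hard with parameter $d$.*

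*Proof.* (a) Any symmetric $d\times d$ matrix becomes positive definite when its diagonal is made large enough. As noted in [23], this does not change the instance. That proves the second claim. For the first, use the $d$-node instances with gap $\Omega(\log d)$ from [11, 15].

(b) Given $g_1,\dots,g_m\in\mathbb Z^r$, maximizing $\|\sum_iy_ig_i\|_2$ over $y\in[0,1]^m$ is W[1]-hard with parameter $r$ [10, 12]. Appending the vector $\sum_ig_i$ reduces this to maximizing $\|\sum_i\sigma_ig_i\|^2$ over signs $\sigma_i=\pm1$, so we start from the latter problem.

Let $\eta=1/(2m)$. In $\mathbb R^{r+2}$, take $v_i=(g_i,\eta,0)$ and two anchors $(0,h,\pm L)$. Choose the integers $h$ and $L$ so that $\eta h>\sum_{i,j}|v_i^Tv_j|$ and $L^2>h^2+m\eta h$.

An optimal clustering separates the anchors, since otherwise isolating one of them lowers the cost. It also puts each $v_i$ with an anchor, since joining an anchor gains $\eta h$ and loses less. It is therefore given by signs $\sigma_i$, and these maximize

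$$\Big\|\sum_i\sigma_iv_i\Big\|^2=\Big\|\sum_i\sigma_ig_i\Big\|^2+\eta^2\Big(\sum_i\sigma_i\Big)^2.$$

The first term is an integer and the second lies in $[0,1/4]$, so the signs maximize the first term. $\square$

## 4 Algorithms

Each structural theorem leads directly to an algorithm.

### 4.1 Rounding the Linear Program

**Algorithm 1: BallCC**

1. Solve (1) to obtain $x$, and set $U=\{1,\dots,n\}$.
2. Among all singletons and balls in $U$, choose $C$ minimizing $\mathrm{cost}_U(C)/\mathrm{lp}_U(C)$. Read $0/0$ as $0$, and a positive number over $0$ as $\infty$.
3. Output $C$ as a cluster and remove it from $U$. If $U$ is nonempty, return to step 2.

The algorithm is not given a template, a factorization, or the rank.

**Theorem 4.** *BallCC is deterministic and runs in polynomial time. For every template $T$, its output costs at most $(2\ln\phi(T)+34)\,\mathrm{LP}(x)$. In particular, its approximation ratio and the integrality gap of (1) are at most*

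- *$2\ln d+37$, if the weight rank is $d$;*
- *$2\ln p+36$, if some template is represented by a matrix with nonnegative diagonal and $p$ positive eigenvalues.*

*Proof.* There are at most $n$ rounds, each with at most $n^2+n$ candidates. Every pair is accounted for in the round that first removes one of its endpoints. So the values $\mathrm{cost}_U(C)$ add up to the cost of the output, and the values $\mathrm{lp}_U(C)$ add up to $\mathrm{LP}(x)$. Theorem 1 bounds their ratio in each round. The two special cases follow from Lemma 1. $\square$

The guarantee is stable under perturbation. If $\beta T'\le T\le T'$ entrywise, the definition of $\phi$ gives $\phi(T)\le\phi(T')/\beta^2$. Multiplying the weights of each pair by its own factor in $[\beta,1]$ therefore adds only $4\ln(1/\beta)$ to these bounds, even though the rank may become $n$.

### 4.2 An Approximation Scheme

Here we count arithmetic operations on real numbers, and we treat a symmetric eigendecomposition as a polynomial-time step.

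**Algorithm 2: SampleCC**

1. Compute $Q$ and the vectors $\tilde v_j$ of Theorem 2.
2. For each partition $Q_1,\dots,Q_k$ of $Q$, set $z_a=\sum_{j\in Q_a}\tilde v_j$ and $z_0=0$. Assign each node $i$ to an index $a\in\{0,\dots,k\}$ that maximizes $v_i^Tz_a$.
3. Output the cheapest clustering found.

**Theorem 5.** *Let $A$ be positive semidefinite of rank $d$, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, SampleCC returns a clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is*

$$(\kappa/\varepsilon)^{O(\kappa/\varepsilon)}\,nd+\mathrm{poly}(n),\qquad\text{where }\kappa\le2d.$$

*Proof.* Fix an optimal clustering and append an empty cluster to it. One iteration of step 2 uses the partition that this clustering induces on $Q$. In that iteration, the vectors $z_a$ are the estimates of Theorem 2. All clusters that miss $Q$ have estimate zero. They are represented by the single vector $z_0$, which amounts to breaking ties among them.

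By Lemma 3 and Theorem 2, the output exceeds $\mathrm{OPT}$ by at most $\frac\varepsilon2\mathrm{OPT}$ in expectation. The excess is nonnegative, so Markov's inequality gives the claimed probability.

With $q=|Q|=O(\kappa/\varepsilon)$, there are at most $q^q$ partitions. Each takes $O(nqd)$ operations, including the evaluation of its cost by (2). $\square$

## 5 Examples

We report no numerical experiments. This section evaluates the bounds on several natural inputs.

### 5.1 Families of Weights

In each row of the table, $T=w^++w^-$ and the labels are arbitrary.

| Weights $T_{ij}$ | Bound on $\phi(T)$ | Ratio of BallCC |
|---|---|---|
| all ones, or products $a_ia_j$ | $2$ | $O(1)$ |
| a complete multipartite graph | $2$ | $O(1)$ |
| a pseudometric | $2$ | $O(1)$ |
| all in $[\beta,1]$ | $2/\beta$ | $2\ln(1/\beta)+O(1)$ |
| $\lvert v_i^Tv_j-\theta\rvert$ with $v_i\in\mathbb R^d$ | $4(d+1)$ | $2\ln d+O(1)$ |
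| $\lvert\theta-\lVert v_i-v_j\rVert^2\rvert$ with $v_i\in\mathbb R^d$ | $4(d+2)$ | $2\ln d+O(1)$ |

The first two rows follow from Lemma 1(b) with $p=1$. For the second, the adjacency matrix is the all-ones matrix minus a positive semidefinite matrix. The last two rows follow from Lemma 1(a).

For a pseudometric, the triangle inequality gives $|W|\,T_{ij}\le t^W_i+t^W_j$, and so

$$\phi_W(T)\le\frac1{|W|}\sum_{i,j\in W}T_{ij}\Big(\frac1{t^W_i}+\frac1{t^W_j}\Big)\le2.$$

For weights in $[\beta,1]$ and $|W|\ge2$, we have $T_{ij}/t_j^W\le1/(\beta(|W|-1))$. Hence $\phi_W(T)\le|W|/(\beta(|W|-1))\le2/\beta$.

The first four rows recover known guarantees from a single argument, with worse constants. The last two cover the common practice of subtracting a threshold from embedding similarities, which generally destroys positive semidefiniteness.

Theorem 4 also applies to Multicut. Let $w^+$ be the capacities, put a sufficiently large $w^-$ on each demand pair, and take $T=w^+$. The shortest-path metric of a fractional multicut, truncated at one, is feasible for (1) and costs no more. So a capacity matrix of rank $d$ has multicut flow-cut gap at most $2\ln d+37$, for every set of demands.

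### 5.2 Correlation Matrices of Full Rank

For a correlation matrix, $\kappa=\sum_i1/D_i$. If the positive entries in each row sum to at least $\gamma n$, then $\kappa\le1/\gamma$ whatever the rank. For fixed $\gamma$, Theorem 5 is then a polynomial-time approximation scheme for the original matrix, with no low-rank truncation.

### 5.3 Comparison with Random Zonotope Vertices

The heuristic ZonoCC of [23] uses the same assignment rule as SampleCC. In effect, it takes independent standard Gaussian vectors $z_1,\dots,z_d$ and $z_{d+1}=0$. Its authors ask for a guarantee after $k$ iterations. For disagreements, no guarantee in terms of $k$, $n$, and $d$ is possible.

To see this, let $0<\gamma<1$ and take

$$v_1=(\gamma,1),\qquad v_2=(-\gamma,1),\qquad v_3=(\gamma^{-2},0).$$

The clustering $\{1,3\},\{2\}$ costs less than one, while any clustering that joins nodes $1$ and $2$ costs at least $1/\gamma$. An iteration separates these nodes only if one of three lines, each with uniformly random direction, separates $v_1$ from $v_2$. This has probability at most $6\arctan(\gamma)/\pi<2\gamma$. So with probability at least $1-2k\gamma$, the ratio after $k$ iterations exceeds $1/\gamma$.

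## 6 Related Work

Bansal, Blum, and Chawla [4] introduced the problem. The $O(\log n)$ ratio for general weights is due to Charikar, Guruswami, and Wirth [7] and to Demaine, Emanuel, Fiat, and Immorlica [11]. Constant ratios are known for weights with $w^++w^-=1$ [1], for complete multipartite graphs [8], and for pseudometric weights [5, 13]. For unit weights, stronger relaxations give ratios below $1.4$ [14]. Jafarov, Kalhan, Makarychev, and Makarychev [19] obtain $3+2\ln(1/\beta)$ when positive weights lie in $[\beta,1]$ and negative weights are at least $\beta$. The low-rank model and the sum-point objective come from Veldt, Wirth, and Gleich [23]. Asteris et al. [3] use low-rank approximation to maximize agreements in bipartite graphs. We know of no earlier bound on the integrality gap in terms of the rank.

Step 4 of Theorem 1 is the region-growing argument of Leighton and Rao [21] and of Garg, Vazirani, and Yannakakis [15]. Centering at the heaviest small ball appears in [6], and greedy removal by ratio appears, for example, in [14, Remark 3.1].

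The closest precedent for our approach is by Oveis Gharan and Trevisan [22]. On regular graphs of threshold rank $k$, they cover most of a semidefinite solution by $O(k)$ small balls, and they obtain an $O(\sqrt{\log k})$-approximation for uniform sparsest cut. Their problem allows a constant fraction of the nodes to be ignored, and ours does not. The new ingredient here is inequality (6), which controls all of the LP mass in a ball, for arbitrary degrees and labels.

SampleCC follows the exhaustive-sampling approach of Inaba, Katoh, and Imai [18] for variance-based clustering, and of Giotis and Guruswami [16] for unweighted correlation clustering with a fixed number of clusters. Lemma 3 is a form of the usual inequality behind Lloyd's method. That sparse cuts lie near a top eigenspace is the basis of subspace enumeration [2, 20]. Guruswami and Sinop [17] give approximation schemes for minimizing positive semidefinite forms of low threshold rank, whereas the form $D-A$ in our objective can be indefinite. Theorem 2 combines the regression result of Chen and Price [9] with a standard control-variate estimate. Lemma 2 is what makes its error proportional to the disagreements.

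## 7 Conclusions

The worst-case integrality gap of the standard relaxation on instances of rank $d$ is $\Theta(\log d)$, independently of the number of nodes. Negative eigenvalues make exact optimization hard, but they do not affect this bound, and neither do the labels. For positive semidefinite matrices, the cluster labels of $O(d/\varepsilon)$ sampled nodes suffice to recover a $(1+\varepsilon)$-approximation.

We have not determined the best constant in front of $\ln d$. We also do not know whether the scheme can be made single-exponential in $d$ for fixed $\varepsilon$. Finally, a black-box reduction from rank $d$ to $\mathrm{poly}(d)$ nodes would carry any future improvement for Multicut over to this setting.

## References

1. N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 55(5), 2008.
2. S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
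3. M. Asteris, A. Kyrillidis, D. Papailiopoulos, and A. Dimakis. Bipartite correlation clustering: maximizing agreements. *AISTATS*, 2016.
4. N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.
5. M. Charikar and R. Gao. Improved approximations for ultrametric violation distance. *SODA*, 2024.
6. M. Charikar, N. Gupta, and R. Schwartz. Local guarantees in graph cuts and clustering. *IPCO*, 2017.
7. M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 71, 2005.
8. S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. *STOC*, 2015.
9. X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019. arXiv:1711.10051.
10. A. Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.
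11. E. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *Theoret. Comput. Sci.*, 361, 2006.
12. P. Dewasurendra and S. Jayawardhana. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150, 2026.
13. C. Fan, D. Lee, and E. Lee. Pseudometric-weighted correlation clustering via spectral preclustering. arXiv:2609.17403, 2026.
14. D. García-Soriano and A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.
15. N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25, 1996.
16. I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2, 2006.
17. V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. *FOCS*, 2011.
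18. M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
19. J. Jafarov, S. Kalhan, K. Makarychev, and Y. Makarychev. Correlation clustering with asymmetric classification errors. *ICML*, 2020. arXiv:2108.05696.
20. A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 20, 2011.
21. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.
22. S. Oveis Gharan and L. Trevisan. Improved ARV rounding in small-set expanders and graphs of bounded threshold rank. arXiv:1304.2060, 2013.
23. N. Veldt, A. Wirth, and D. Gleich. Correlation clustering with low-rank matrices. *WWW*, 2017. arXiv:1611.07305.
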